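# Quickest Change Point Detection in Causal Systems with Feedback: From log γ to log log γ

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal delay for detecting a change in a linear Gaussian causal model with time-lagged edges, when the observer may apply hard interventions from a fixed finite list. The system is stable before and after the change, so passive monitoring with false alarm period $\gamma$ has delay at least of order $\log\gamma$. With interventions, and under faithfulness, the answer is governed by the joint spectral radius $\rho$ of the intervened dynamics upstream of the change. If $\rho<1$, the optimal delay is asymptotic to $\log\gamma/I$, where $I$ is the value of a control problem. If $\rho>1$, it is exponentially smaller, and asymptotic to $\log\log\gamma/(2\log\rho)$. One method attains both constants without knowing the post-change model. For $\rho=1$ we determine the delay up to a constant factor. We also prove that it is undecidable whether a given model admits the exponential gain.

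## 1. Introduction

In sequential change point detection, vectors $X^1,X^2,\ldots\in\mathbb R^p$ are observed one at a time, and their law changes at an unknown time $\tau$. An alarm should follow $\tau$ quickly, while false alarms should be about $\gamma$ steps apart. For independent data, the best delay is asymptotically $\log\gamma$ divided by a Kullback–Leibler (KL) divergence (Lorden, 1971).

Xu and Zhang (2025) asked how much an observer gains by intervening on the causal system that generates the data. In a linear model without memory, and with suitable intervention values, they showed that one should clamp the origin of the changed edge. This improves the constant in front of $\log\gamma$. They left open the case of time-lagged edges, where an intervention also affects later observations.

Lags allow feedback loops, and a hard intervention can cut a loop. If that loop was regulating the system, the state starts to grow. Releasing the intervention then sends a large signal through the changed edge. We show that this effect can change the order of the optimal delay, and we identify exactly when it does. Our contributions are the following.

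- **The optimal delay.** Let $\rho$ be the joint spectral radius of the intervened post-change dynamics on the ancestors of the changed edges. For every stable and faithful model, the optimal worst-case delay satisfies
$$
\mathcal J^*(\gamma)\sim\frac{\log\gamma}{I_\theta}\quad(\rho<1),\qquad
\mathcal J^*(\gamma)\asymp n_\gamma\quad(\rho=1),\qquad
\mathcal J^*(\gamma)\sim\frac{\log\log\gamma}{2\log\rho}\quad(\rho>1).
$$
Here $I_\theta$ is the best long-run information rate, and $n_\gamma$ is the least time in which expected information $\log\gamma$ can be collected. Any number of edges may change, and actions may clamp several nodes. Intervention values do not grow with $\gamma$.

- **An adaptive method.** Our method, Lag-AI, is first-order optimal for all post-change models with $\rho\ne1$ simultaneously. Before the change, it intervenes on a vanishing fraction of the time steps.

- **Undecidability.** No algorithm can decide, from the weights and the list of actions, whether the optimal delay is $O(\log\log\gamma)$.

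Section 2 discusses earlier work and Section 3 sets up the model. Section 4 studies how interventions move information through the graph. Section 5 defines Lag-AI, and Section 6 states the optimality results. Section 7 gives examples and Section 8 concludes. The proofs are in the appendices.

## 2. Literature Review

**Online change point detection.** We use the change-of-measure argument of Lai (1998) and a mixture Shiryaev–Roberts statistic in the style of Pollak (1987). Sun and Zou (2023) study passive detection in autoregressive models. Delays below $\log\gamma$ are known when the post-change data diverge without the observer's help. Liang et al. (2023) express the delay through the inverse of a prescribed cumulative KL function, and Horváth et al. (2020) treat changes to explosive autoregressions. In our setting both models are stable, so any growth must be produced by an observer who does not know the post-change dynamics.

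**Change detection with sequential decision.** In controlled sensing (Gopalan et al., 2021; Fellouris and Veeravalli, 2022; Huang et al., 2026), and in the causal problem of Xu and Zhang (2025), an action affects only the current observation. We borrow from this work the alternation between estimation on a short window and exploitation. Nitinawarat and Veeravalli (2015) study sequential hypothesis testing with controlled Markov observations, which is related to our regime $\rho<1$.

**Active fault diagnosis.** Kerestecioğlu and Zarrop (1994) design auxiliary inputs for change detection in linear systems. The closest precursor of our regime $\rho>1$ is Stoustrup and Niemann (2010), who modify a controller so that a faulty system becomes temporarily unstable. The idea of detecting by destabilizing is theirs. To our knowledge, the optimal delay, its converse, and its attainability for unknown changes have not been established before.

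**Joint spectral radius.** This quantity is due to Rota and Strang (1960); see Berger and Wang (1992) and Jungers (2009). Blondel and Tsitsiklis (2000) proved that $\rho\le1$ is undecidable for general matrix families. We embed their reduction in the special families generated by interventions on a stable, faithful model.

## 3. Problem Formulation for Time-Lagged Causal Change Point Detection

### 3.1 Notations

We write $[p]=\{1,\ldots,p\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Row $k$ of a matrix $\theta$ is $[\theta]_k$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is eventually bounded away from $0$ and $\infty$. Limits are taken as $\gamma\to\infty$ with the model fixed. Positive constants $c,C$ may change between occurrences. They may depend on the model, but never on $\gamma$, the time, the policy or the history.

### 3.2 Linear Causal Model with Lags

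Fix a maximal lag $L\ge1$ and put $d=pL$. The state and the regressor at time $t$ are
$$Z^t=(X^t,\ldots,X^{t-L+1}),\qquad R^t=(X^t,\ldots,X^{t-L}),$$
and $Z^0$ is fixed. A subscript $U\subset[p]$ selects the coordinates of the nodes in $U$.

A weight matrix is $\theta=[\mathbf A_0,\ldots,\mathbf A_L]$, with $p\times p$ blocks and $\mathbf A_0$ strictly lower triangular. Its graph has an edge $j\to k$ of lag $l$ when $[\mathbf A_l]_{k,j}\neq0$. Cycles are allowed, and each has positive total lag.

An action $a$ clamps the nodes $k\in S_a$ to given values $\xi_{a,k}$. The action set $\mathcal A$ is finite. It contains the passive action $0$, with $S_0=\emptyset$, and for each node $i$ an action $i$ with $S_i=\{i\}$. It may contain others. With weights $\theta^t$ and action $a_t$,
$$
X_k^t=\begin{cases}\xi_{a_t,k},&k\in S_{a_t},\\ [\theta^t]_kR^t+\mu_k+\varepsilon_k^t,&k\notin S_{a_t}.\end{cases}\tag{1}
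$$
The $\varepsilon^t_k$ are independent $N(0,1)$ variables. Known unequal variances reduce to this case by rescaling.

### 3.3 Change Point Setting

The weights are $\theta^0$ for $t<\tau$ and $\theta$ for $t\ge\tau$. The observer knows $\theta^0$ and $\mu$. Put $\Delta=\theta-\theta^0\ne0$. We make two assumptions throughout.

**Assumption 1 (Stability).** For both $\theta^0$ and $\theta$, $\det(\mathrm{Id}-\sum_l\mathbf A_lx^l)\ne0$ for all complex $|x|\le1$.

For each $k$, add to the post-change graph a sink $k'$ with value $[\Delta]_kR^t$. The *total effect* of $i$ on $j$ at lag $l$ is the sum, over directed walks from $i$ to $j$ of total lag $l$, of the products of the edge weights.

**Assumption 2 (Faithfulness).** In this enlarged graph, a total effect is nonzero whenever a corresponding walk exists.

For a fixed pattern of present and changed edges, these effects are countably many nonzero polynomials in the weights. Hence Assumption 2 holds for almost all weights.

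## 4. Intervention Policy Design

### 4.1 Intervention Mechanism

Call a trajectory *homogeneous* if the noise, $\mu$ and the clamp values are set to zero. For $U\subset[p]$, delete the nodes outside $U$ from the post-change model. Let $M_a^U$ be the matrix that advances the homogeneous state of this subsystem by one step under action $a$.

If $U$ is *ancestral*, meaning closed under taking parents, then after the change
$$Z_U^t=M^U_{a_t}Z_U^{t-1}+h_{a_t}(\varepsilon^t),\tag{2}$$
where each $h_a$ is affine. For such $U$, Assumption 1 implies that $M_0^U$ has spectral radius below one.

A *word* is a finite sequence of actions $v=(v_1,\ldots,v_n)$. Put
$$M_v^U=M^U_{v_n}\cdots M^U_{v_1},\qquad \alpha_n^U=\max_{|v|=n}\|M_v^U\|,\qquad \rho_U=\lim_n(\alpha_n^U)^{1/n}.$$

**Definition 1 (Intervention radius).** Let $H$ consist of the origins of the changed edges and their ancestors in the post-change graph. The intervention radius is $\rho=\rho_H$.

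We use two standard facts about finite matrix families (Berger and Wang, 1992; Jungers, 2009, Chapters 1–2). First, if $\rho_U>0$,
$$\rho_U^n\le\alpha_n^U\le C(1+n)^{d-1}\rho_U^n.\tag{3}$$
Second, the joint spectral radius of a block triangular family is the maximum over its diagonal blocks. Thus $\rho=\max_\Gamma\rho_\Gamma$, where $\Gamma$ ranges over the strongly connected components of $H$.

### 4.2 Centralization and Information

For $k\notin S_{a_t}$, define the centralized observation and the *signal* by
$$Y_k^t=X_k^t-[\theta^0]_kR^t-\mu_k,\qquad m_k^t=[\Delta]_kR^t.$$
Set both to zero for clamped nodes. The log-likelihood ratio of a candidate change $\Delta'$ over times $u,\ldots,t$ is
$$\Lambda_{u,t}(\Delta')=\sum_{i=u}^t\sum_{k\notin S_{a_i}}\Big([\Delta']_kR^i\,Y_k^i-\tfrac12([\Delta']_kR^i)^2\Big).$$
After the change,
$$\Lambda_{u,t}(\Delta)=Q_{u,t}+\sum_{i=u}^t\langle m^i,\varepsilon^i\rangle,\qquad Q_{u,t}=\tfrac12\sum_{i=u}^t\|m^i\|^2.\tag{4}$$
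When nodes are revealed in their numerical order, the noise term is a martingale with predictable quadratic variation $2Q_{u,t}$. We call $Q$ the *information*.

The signal depends only on the actions and on the nodes in $H$. Let $V_n(z)$ be the largest expected information that a policy can collect in $n$ post-change steps from $Z_H=z$. By backward induction, it is attained by a Markov policy that uses only $Z_H$. Write $V_n=V_n(0)$.

**Proposition 1.**

1. For $n>L$, we have $V_n\ge c(n-L)$ and $V_n(z)\le C(1+\|z\|^2)V_n$.
2. If $\rho<1$, there is $I_\theta>0$ such that $|V_n(z)-nI_\theta|\le C(1+\|z\|^2)$.
3. If $\rho\ge1$, then $V_n\le Cn^{2d+1}\rho^{2n}$.

*Proof.* See Appendix A.

### 4.3 Amplification and Read-out

A large matrix product does not by itself give fast detection. Interventions are singular maps that can erase the state, and they can hide the changed edge. The next proposition overcomes both difficulties. Its proof uses the fact that clamping one node changes the dynamics by a matrix of rank at most one.

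Put $r=d^2$ and define the seminorms
$$\psi_U(z)=\|(M_0^U)^Lz\|,\qquad \chi_U(z)=\|(M_0^U)^dz\|.$$
Let $O_vz$ be the signal at the last step of the homogeneous trajectory that starts from $Z_H=z$ and follows $v$. When $\rho>1$, let $D$ consist of the components $\Gamma\subset H$ with $\rho_\Gamma=\rho$, together with their ancestors.

**Proposition 2.**

1. For every $U$ and $|v|\ge L$, we have $\|M_v^Uz\|\le C\alpha^U_{|v|-L}\psi_U(z)$.
2. *(Read-out.)* $\max_{1\le|v|\le r+1}\|O_vz\|\ge c\,\psi_H(z)$.
3. *(Amplification.)* If $\rho>1$ and $s>2r$, then $\max_{|v|=s}\chi_D(M_v^Dz)\ge c\rho^s\psi_D(z)$, with $c$ independent of $s$.

*Proof.* See Appendix B.

The seminorm $\chi$ measures the part of the state that passive observation cannot erase in finite time. Part 3 therefore lets us pause the amplification in order to estimate the model.

## 5. Change Point Detection with Adaptive Intervention

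### 5.1 Detection Statistic

Define a prior $\nu$ on $\Delta'$ as follows. Choose a nonempty $U\subset[p]$ uniformly. Give independent $N(0,1)$ values to all entries that have their origin in $U$ and are permitted by the lag-zero ordering. Set the other entries to zero. Let
$$W_t=\sum_{u=1}^t\int e^{\Lambda_{u,t}(\Delta')}\,\nu(d\Delta'),\qquad T_b=\inf\{t:W_t\ge e^b\},\qquad b=\log\gamma+\log\log\gamma.$$

For $U=H$, the function $\Lambda_{u,t}$ is quadratic in the free entries $\delta$. Its Hessian is $-G$, where $G\succeq0$ and $\operatorname{tr}G\le p\sum_i\|R_H^i\|^2$. The logarithm of its Gaussian integral equals
$$\max_\delta\{\Lambda_{u,t}(\delta)-\tfrac12\|\delta\|^2\}-\tfrac12\log\det(\mathrm{Id}+G).$$
Hence, for every $u\le t$,
$$\log W_t\ge\Lambda_{u,t}(\Delta)-C\log\Big(2+\sum_{i=u}^t\|R_H^i\|^2\Big).\tag{5}$$
The mixture over $U$ keeps growth outside $H$ out of this penalty.

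### 5.2 Lag-AI

For large $\gamma$, set
$$q=\lceil(\log\log\gamma)^{5/6}\rceil,\qquad s=\lceil\sqrt{\log q}\rceil,\qquad w=q(s+1),\qquad B=q\sqrt b.$$

From $q$ passive observations, estimate each row of the weight matrix by least squares on its permitted regressors. Replace an entry by its pre-change value if it lies within $q^{-1/3}$ of that value. Otherwise, replace it by zero if it lies within $q^{-1/3}$ of zero. Call the result $\hat\theta$.

Compute $\hat H$, $\hat M$ and $\hat O$ from $\hat\theta$. For each component $\Gamma$ of $\hat H$, put
$$\hat\rho_\Gamma=\max_{|v|=s}\|\hat M_v^\Gamma\|^{1/s},\qquad \hat\rho=\max_\Gamma\hat\rho_\Gamma.$$
Let $\hat D$ consist of the components with $\hat\rho_\Gamma\ge\hat\rho-s^{-1/2}$ and their estimated ancestors.

**Algorithm 1 (Lag-AI).** Raise the alarm at $T_b$. Choose actions in cycles of $w$ steps. Each cycle starts with $q$ passive steps, from which $\hat\theta$ is computed afresh. For the remaining $qs$ steps, use the first rule that applies.

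1. **Rest.** If $\hat\theta=\theta^0$, stay passive.
2. **Read out.** If $\|Z_{\hat H}\|\ge B$, play a word with $1\le|v|\le r+1$ that maximizes $\|\hat O_vZ_{\hat H}\|$. Then stay passive.
3. **Amplify.** If $\hat\rho>1$, play $q$ blocks of length $s$. In a block that starts from $Z_{\hat D}=z$, play a word maximizing $\|(\hat M_0^{\hat D})^d\hat M_v^{\hat D}z\|$.
4. **Steer.** Otherwise, play $q$ blocks of length $s$. In each, use the Markov policy that attains $V_s(\cdot)$ in the model $\hat\theta$.

We denote this policy by $A^*$.

## 6. Theoretical Analysis

### 6.1 General Lower Bound

Let $\mathcal F_t$ be generated by the observations and any independent randomization up to time $t$. A *detection method* $(A,T)$ consists of $\mathcal F_{t-1}$-measurable actions $a_t$ and a stopping time $T$. We regard the policy as continuing after $T$.

With lags, a policy could inflate the healthy system in advance so that a later change is visible at once. We exclude this by counting only the time spent in a fixed operating range.

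**Definition 2 (False alarm class).** Fix any $K\ge K_0$, where $K_0$ is the constant of Lemma 2 and does not depend on $\theta$. Let
$$\mathcal C_\gamma=\Big\{(A,T):\ \mathbb E_\infty\sum_{t=1}^T\mathbb I\{\|Z^{t-1}\|\le K\}\ge\gamma\Big\}.$$

This condition implies the usual constraint $\mathbb E_\infty T\ge\gamma$. Section 6.4 gives an alternative that does not involve $K$.

**Definition 3 (Worst-case delay).**
$$\mathcal J_\theta(A,T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E^\theta_\tau[(T-\tau+1)^+\mid\mathcal F_{\tau-1}],\qquad \mathcal J^*(\gamma)=\inf_{(A,T)\in\mathcal C_\gamma}\mathcal J_\theta(A,T).$$

The infimum includes methods that know $\theta$.

**Theorem 1.** If $\rho<1$, then $\mathcal J^*(\gamma)\ge(1-o(1))\log\gamma/I_\theta$. If $\rho>1$, then $\mathcal J^*(\gamma)\ge(1-o(1))\log\log\gamma/(2\log\rho)$.

*Proof.* See Appendix C.

### 6.2 First-order Optimality of Lag-AI

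Call $\hat\theta$ *good* if every entry is within $q^{-1/3}$ of the truth, and if $\hat\theta$ and $\hat\theta-\theta^0$ have the correct supports. Before the change, this means $\hat\theta=\theta^0$. The worst-case delay allows an arbitrarily large state at the change point, so the estimation bound must be uniform in the state.

**Lemma 1.** If the passive phase of a cycle lies entirely before or entirely after the change, then, given any earlier history, its estimate is good with probability at least $1-Cq^{-1/3}$.

**Lemma 2.** There are $K_0,\delta_1>0$, independent of $\theta$, with the following property. If $\gamma$ is large and a policy $A$ satisfies
$$\mathbb E_\infty\sum_{t\le T_b\wedge N}\mathbb I\{a_t\neq0\}\le\delta_1\big(\mathbb E_\infty[T_b\wedge N]+\log\gamma\big)\quad\text{for all }N,$$
then $(A,T_b)\in\mathcal C_\gamma$. The policy $A^*$ satisfies this condition for large $\gamma$.

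**Lemma 3.** Consider at least $d$ post-change passive steps, started from any history and followed by the read-out rule. The probability that a read-out is played with a good estimate, and that no alarm has been raised by its end, is at most $C/B$.

*Proof of Lemmas 1–3.* See Appendix D.

**Lemma 4.** Fix $\epsilon>0$. Put $N=(1+\epsilon)\log\gamma/I_\theta$ if $\rho<1$, and $N=(1+\epsilon)\log\log\gamma/(2\log\rho)$ if $\rho>1$. Under $A^*$,
$$\mathbb P^\theta_\tau(T_b\le t+N\mid\mathcal F_t)\ge1-o(1),$$
uniformly over $\tau$, $t\ge\tau-1$ and the history.

*Proof.* See Appendix E.

**Theorem 2.** For large $\gamma$, Lag-AI belongs to $\mathcal C_\gamma$. Moreover, $\sup_t\mathbb P_\infty(a_t\ne0)\to0$. For every $\theta$ satisfying Assumptions 1 and 2,
$$
\mathcal J_\theta(A^*,T_b)\sim\mathcal J^*(\gamma)\sim
\begin{cases}\dfrac{\log\gamma}{I_\theta},&\text{if }\rho<1,\\[3mm] \dfrac{\log\log\gamma}{2\log\rho},&\text{if }\rho>1.\end{cases}
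$$

*Proof.* The first two claims follow from Lemmas 2 and 1. Applying Lemma 4 to successive intervals of length $\lfloor N\rfloor$ gives $\mathcal J_\theta(A^*,T_b)\le N/(1-o(1))$. Let $\epsilon\downarrow0$ and use Theorem 1. ∎

### 6.3 The Critical Case

Let $n_\gamma=\min\{n:V_n\ge\log\gamma\}$. When $\rho=1$, the information need not obey a law of large numbers. The next lemma replaces it.

**Lemma 5.** There are $c,\delta_0>0$ such that, for every $n>L$ and every initial state with $\|Z_H\|\le\delta_0$, some policy collects information at least $cV_n$ in $n$ post-change steps with probability at least $1/16$.

**Theorem 3.** If $\rho=1$, then $\mathcal J^*(\gamma)\asymp n_\gamma$, and
$$c(\log\gamma)^{1/(2d+1)}\le n_\gamma\le C\log\gamma.$$

*Proof of Lemma 5 and Theorem 3.* See Appendix F.

### 6.4 Discussion of Theorems 1–3

Together, the theorems show that $\mathcal J^*(\gamma)=O(\log\log\gamma)$ if and only if $\rho>1$. In every other case the delay is at least a power of $\log\gamma$. This criterion cannot be replaced by a decidable one.

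**Theorem 4.** No algorithm can decide whether $\mathcal J^*(\gamma)=O(\log\log\gamma)$ when given an action set and rational weights $\theta^0,\theta$ that satisfy Assumptions 1 and 2. This holds even when $L=1$ and only one edge changes.

*Proof.* See Appendix G. The construction uses some actions that clamp several nodes.

The proof of Theorem 1 uses neither faithfulness nor the single-node actions. Taking $\mathcal A=\{0\}$ shows that passive monitoring always has delay at least $c\log\gamma$.

If the post-change graph is acyclic, then $\rho=0$. If its weights are nonnegative, then $0\le M^H_a\le M^H_0$ entrywise, and so $\rho<1$. The exponential gain therefore requires both feedback and negative weights. Without lagged edges, $I_\theta$ is the largest one-step KL divergence, and Theorem 2 gives the rate of Xu and Zhang (2025).

Finally, all four theorems remain true if $\mathcal C_\gamma$ is defined by $\mathbb P_\infty(T\le n)\le n/\gamma$ for all $n$, a requirement discussed by Ramdas (2026). For the lower bounds, take $\tau=1$ and $K\ge\|Z^0\|$ in Appendix C. For the upper bounds, Doob's inequality gives $\mathbb P_\infty(T_b\le n)\le ne^{-b}$.

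## 7. Examples

### 7.1 A Regulated Process

Consider a process and its regulator,
$$X_1^t=2X_1^{t-1}-\beta X_2^{t-1}+\varepsilon_1^t,\qquad X_2^t=X_1^t+\varepsilon_2^t,$$
with $\mathcal A=\{0,1,2\}$. Let $\beta$ change from $1.5$ to $1.6$. Both assumptions hold. After the change, the actions $0,1,2$ contribute growth factors $0.4,0,2$, so $\rho=2$ and
$$\mathcal J^*(\gamma)\sim\frac{\log\log\gamma}{2\log2}.$$
This holds for any clamp values, including zero. Keeping the origin of the changed edge clamped gives only a constant signal. The gain comes from clamping it and then releasing it.

### 7.2 Instability through Switching

Let $L=1$, $\mathbf A_0=0$ and
$$\mathbf A_1=\begin{pmatrix}0.9&-1.2\\1.2&-0.8\end{pmatrix}.$$
The constant policies $0,1,2$ have spectral radii $\sqrt{0.72}$, $0.8$ and $0.9$. Alternating the two clamps gives growth rate $1.2$, so $\rho\ge1.2$. Nearby weights behave in the same way, and almost all of them are faithful. Thus the delay can be of order $\log\log\gamma$ even though every fixed intervention leaves the system stable.

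## 8. Conclusion

In a causal system with feedback, bounded interventions can shorten the detection delay exponentially. They do so exactly when the intervention radius exceeds one. Away from $\rho=1$, not knowing the change costs nothing to first order.

Our results are asymptotic for a fixed model, and the parameters of Lag-AI are not tuned for moderate $\gamma$. At $\rho=1$ we obtain only the order of the delay, using a method that knows $\theta$. Adaptation in that case, unfaithful models and hidden nodes remain open.

## Appendix A. Proof of Proposition 1

We first record three tools that are also used later.

**Pathwise bound.** By (2), whatever the actions, after the change
$$\|Z_H^{u+t}\|\le\alpha^H_t\|Z_H^u\|+C\sum_{i=1}^t\alpha^H_{t-i}(1+\|\varepsilon^{u+i}\|).\tag{6}$$
Also $\|m^t\|\le C\|R_H^t\|\le C(\|Z_H^t\|+\|Z_H^{t-1}\|)$.

**Imitation.** When $\theta$ is known, the noises of the unclamped nodes can be recovered from the data. A policy started at one state can therefore simulate a policy started at another, and take the same actions on the same noise. The two trajectories differ by a homogeneous trajectory.

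**The initial state acts like noise.** The initial state enters (1) only at times $1,\ldots,L$, additively, and only at unclamped nodes. Hence, for a fixed word, the homogeneous values $X^1,X^2,\ldots$ started from $z$ equal the linear response, from state zero, to a noise sequence of norm at most $C\|z\|$.

Let $\beta_n$ be the largest norm of a homogeneous signal sequence $(m^1,\ldots,m^n)$, over all words and all $\|z\|\le1$. For a fixed word, the matrix taking noise to signals has squared Frobenius norm at most $2V_n$. The first $L$ signals are bounded, and the third tool applies to the later ones. Thus
$$\beta_n\le C(1+\sqrt{V_n}).\tag{7}$$

*Part 1.* Under passive observation and for $t>L$, the vector $R^t$ is, given $\mathcal F_{t-L-1}$, a fixed invertible linear image of $(\varepsilon^{t-L},\ldots,\varepsilon^t)$ plus a constant. Therefore
$$\operatorname{Cov}(R^t)\succeq c\,\mathrm{Id}.\tag{8}$$
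Since $\Delta\ne0$, we get $V_n\ge c(n-L)$. Imitation gives $V_n(z)\le2V_n+\beta_n^2\|z\|^2$. Now apply (7).

*Part 2.* Here $\alpha_t^H\le C\rho_1^t$ for some $\rho_1<1$. By (6), trajectories from zero have uniformly bounded moments. Under imitation, the signals from $z$ and from zero differ by at most $C\rho_1^t\|z\|$ at time $t$. Thus $|V_n(z)-V_n|\le C(1+\|z\|^2)$.

The Bellman principle now gives $|V_{n+n'}-V_n-V_{n'}|\le C$. So $V_n+C$ is subadditive and $V_n-C$ is superadditive. By Fekete's lemma, $I_\theta=\lim V_n/n$ exists and $|V_n-nI_\theta|\le C$. Part 1 gives $I_\theta>0$.

*Part 3.* By (3), (6) and Minkowski's inequality, $\mathbb E\|Z_H^t\|^2\le Cn^{2d}\rho^{2n}$ for $t\le n$. Sum over $t$. ∎

## Appendix B. Proof of Proposition 2

We omit the node set when it is clear and write $M=M_0$. The matrix $M$ maps the range of $M^d$ bijectively onto itself. Consequently, for some $\lambda_0\in(0,1]$,
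$$\chi(Mz)\ge\lambda_0\chi(z),\qquad \chi(z)\le C\psi(z),\qquad \|z\|\le C\chi(z)\ \text{ for }z\in\operatorname{range}M^d.\tag{9}$$

Let $\mathbb A$ be the linear span of all $M_v$, including the identity. The span of the words of length at most $n$ increases strictly with $n$ until it stabilizes. Hence words of length at most $r$ span $\mathbb A$.

Let $f_i^\top z$ be the next passive homogeneous value of node $i$. Let $g_i=((\mathrm{Id}-\mathbf A_0)^{-1}e_i,0,\ldots,0)$ be the state created by a unit impulse at $i$. Then
$$M-M_i=g_if_i^\top.\tag{10}$$
Indeed, if $x$ is the next passive vector, then $x-x_i(\mathrm{Id}-\mathbf A_0)^{-1}e_i$ vanishes at $i$ and satisfies the equations of all other nodes.

The total effect of $i$ on $j$ at lag $l\ge1$ is $f_j^\top M^{l-1}g_i$. The rows of $M^L$ are the $f_i^\top M^t$ with $0\le t<L$. The vectors $M^tg_i$ with $0\le t<L$ span the state space, since they form a block triangular matrix with invertible diagonal blocks.

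*Part 1.* If $M^Lz=0$, the passive homogeneous trajectory vanishes at times $1,\ldots,L$. So does its lagged input $\sum_{l\ge1}\mathbf A_lX^{t-l}$. By induction on $t$, the trajectory under any word also vanishes at these times. Thus $\ker M^L\subset\ker M_v$ for $|v|=L$, which gives $\|M_vz\|\le C\psi(z)$. The remaining letters of a longer word contribute at most $\alpha_{|v|-L}$.

*Part 2.* Both sides are seminorms, so it suffices to compare kernels. Suppose that $O_vz=0$ for $1\le|v|\le r+1$. Since $O_{(v,a)}=O_aM_v$, the spanning property gives $O_vz=0$ for every nonempty word.

Suppose that $\psi(z)\ne0$. Then the passive homogeneous trajectory has $X_i^t\ne0$ for some $i\in H$ and $1\le t\le L$. Compare it with the trajectory that clamps $i$ at time $t$ only. By (10), their difference is $X_i^t$ times the impulse response of $i$.

Since $i\in H$, there is a walk from $i$ to some sink $k'$, say of lag $l$. By faithfulness, the two values of $[\Delta]_kR^{t+l}$ differ. Node $k$ is unclamped at time $t+l$ in both trajectories, because $l=0$ forces $k>i$. So one of the two signals is nonzero, a contradiction.

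*Part 3.* Work on $D$. Choose $i\in D$ and $t_0<L$ with $|f_i^\top M^{t_0}z|\ge c\psi(z)$. Choose a component $\Gamma\subset D$ with $\rho_\Gamma=\rho$ that is reachable from $i$. It contains a cycle, since $\rho_\Gamma>0$.

For each $j\in\Gamma$ there is a walk from $i$ to $j$ of some lag $l\ge1$. By faithfulness, $(M-M_j)M^{l-1}(M-M_i)$ is a nonzero multiple of $g_jf_i^\top$. Hence $g_jf_i^\top\in\mathbb A$. There are also closed walks at $j$ of arbitrarily large lag, so $M^dg_j\ne0$.

Put $n=s-2r$. Part 1 for $\Gamma$, together with (3), gives
$$\max_{|u|=n}\|(M_0^\Gamma)^LM_u^\Gamma\|\ge c\,\alpha^\Gamma_{n+L}\ge c\rho^s.$$
Use the rows and spanning vectors listed above, in the subsystem $\Gamma$. There are a word $u$ of length $n$, nodes $j,j'\in\Gamma$, and $t,t'<L$ with
$$|f_{j'}^\top M^{t'}M_uM^tg_j|\ge c\rho^s.$$
This scalar is a sum over walks from $j$ to $j'$. Such walks stay in $\Gamma$, so it has the same value in the subsystem $D$.

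The matrices $E=M^tg_jf_i^\top M^{t_0}$ and $E'=g_{j'}f_{j'}^\top M^{t'}$ belong to $\mathbb A$, and
$$\chi(E'M_uEz)=\|M^dg_{j'}\|\;|f_{j'}^\top M^{t'}M_uM^tg_j|\;|f_i^\top M^{t_0}z|\ge c\rho^s\psi(z).$$
They come from a finite list independent of $s$ and $z$. Expand them in words of length at most $r$. The triangle inequality gives such words $v,v'$ with $\chi(M_{v'}M_uM_vz)\ge c\rho^s\psi(z)$. Append passive actions to reach length $s$. By (9), this costs at most a factor $\lambda_0^{2r}$. ∎

## Appendix C. Proof of Theorem 1

Let $(A,T)\in\mathcal C_\gamma$ and $n\ge1$. Put $E_\tau=\{T\ge\tau,\ \|Z^{\tau-1}\|\le K\}\in\mathcal F_{\tau-1}$. Then
$$\sum_\tau\mathbb P_\infty(E_\tau)\ge\gamma,\qquad \sum_\tau\mathbb P_\infty(E_\tau,\ T<\tau+n)\le n.$$
So some $\tau$ has $\mathbb P_\infty(E_\tau)>0$ and $\mathbb P_\infty(T<\tau+n\mid E_\tau)\le2n/\gamma$.

The laws $\mathbb P_\tau^\theta$ and $\mathbb P_\infty$ agree on $\mathcal F_{\tau-1}$. Write $\Lambda=\Lambda_{\tau,\tau+n-1}(\Delta)$. A change of measure on $\{\Lambda\le x\}$ gives
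$$\mathcal J_\theta(A,T)\ge n\Big(1-\frac{2ne^x}{\gamma}-\mathbb P_\tau^\theta(\Lambda>x\mid E_\tau)\Big).\tag{11}$$
For $n>L$, (4), Proposition 1(1) and Markov's inequality give
$$\mathbb P_\tau^\theta(\Lambda>x\mid E_\tau)\le CV_n/x.\tag{12}$$

If $\rho>1$, take $n=\lfloor(1-\epsilon)\log\log\gamma/(2\log\rho)\rfloor$ and $x=\frac12\log\gamma$. Proposition 1(3) gives $V_n=o(\log\gamma)$. The right side of (11) is therefore $(1-o(1))n$.

If $\rho<1$, take $n=\lfloor(1-2\epsilon)\log\gamma/I_\theta\rfloor$ and $x=(1-\epsilon)\log\gamma$. Given $E_\tau$, the states $Z_H^t$ have bounded fourth moments by (6). Cover the $n$ steps by blocks of length $h=\lceil\sqrt n\rceil$.

The information in a block starting at $z$ has conditional mean at most $hI_\theta+C(1+\|z\|^2)$. Its unconditional second moment is at most $Ch^2$. The deviations from the conditional means are martingale differences, with total variance $O(n^{3/2})$. With (4), this gives $\Lambda\le nI_\theta+o_P(n)$, uniformly over policies. Again (11) is at least $(1-o(1))n$.

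Let $\epsilon\downarrow0$ in both cases. ∎

## Appendix D. Proof of Lemmas 1–3

### D.1 Proof of Lemma 1

Condition on the initial state and fix a row $k$. Write the design matrix as $\mathbf R=\bar{\mathbf R}+\mathbf N$, where $\bar{\mathbf R}$ is its mean. Let $e=(\varepsilon_k^t)_{t\le q}$. The joint law of $(\mathbf N,e)$ does not depend on the initial state. Let $P$ be the orthogonal projection onto the column space of $\bar{\mathbf R}$. It is deterministic and has rank at most $d+p$.

By stability, each column of $\mathbf N$ is the image of the noise under a matrix of norm at most $C$. Hence $\|P\mathbf N\|$ and $\|Pe\|$ have bounded fourth moments, and the entries of $\mathbf N^\top\mathbf N$ have variance $O(q)$. The bound (8) holds for both weight matrices. So, with probability $1-O(1/q)$,
$$\mathbf R^\top\mathbf R\succeq\mathbf R^\top(\mathrm{Id}-P)\mathbf R=\mathbf N^\top\mathbf N-\mathbf N^\top P\mathbf N\succeq cq\,\mathrm{Id}.$$

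We have $\mathbf R^\top e=\mathbf R^\top Pe+\mathbf N^\top(\mathrm{Id}-P)e$. On the event above, the least squares error is therefore at most
$$Cq^{-1/2}\|Pe\|+Cq^{-1}\big(\|\mathbf N^\top e\|+\|P\mathbf N\|\|Pe\|\big).$$
Each regressor is determined before $\varepsilon_k^t$ is revealed, so $\mathbb E\|\mathbf N^\top e\|^2\le Cq$. The displayed bound thus has second moment $O(1/q)$. It exceeds $q^{-1/3}$ with probability $O(q^{-1/3})$.

Finally, once $2q^{-1/3}$ is smaller than every nonzero entry of $\theta$ and $\Delta$ in absolute value, the rounding recovers both supports. ∎

### D.2 Proof of Lemma 2

Under $\mathbb P_\infty$, the process $W_t-t$ is a martingale for every policy. Thus $\mathbb E_\infty[T_b\wedge N]\ge e^b\,\mathbb P_\infty(T_b\le N)$. It follows that $\mathbb E_\infty T_b\ge e^b=\gamma\log\gamma$.

Choose a norm $|\cdot|$ in which the passive pre-change matrix is a strict contraction. By Jensen's inequality, the conditional drift of $\log(1+|Z^t|)$ is always at most some $C_0$. For $K_0$ large, it is at most $-c_0<0$ when $a_t=0$ and $\|Z^{t-1}\|>K_0$. Summing the drifts of this nonnegative process gives
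$$c_0\,\mathbb E_\infty[T_b\wedge N]\le C+(C_0+c_0)\,\mathbb E_\infty\sum_{t\le T_b\wedge N}\big(\mathbb I\{\|Z^{t-1}\|\le K\}+\mathbb I\{a_t\ne0\}\big).$$
Take $\delta_1=c_0/(2C_0+2c_0)$ and let $N\to\infty$. The expected time in range is at least $\delta_1(\gamma-1)\log\gamma-C$, which exceeds $\gamma$ for large $\gamma$.

Under $A^*$, each cycle contains an intervention with conditional probability at most $Cq^{-1/3}$. At most $(T_b\wedge N)/w+1$ cycles are started by time $T_b\wedge N$. The expected number of interventions is thus at most $Cq^{-1/3}(\mathbb E_\infty[T_b\wedge N]+w)$. Since $w\le\log\gamma$, the condition holds. ∎

### D.3 Proof of Lemma 3

After $k\ge d$ passive steps, the state of $H$ is $z=M^kz'+e$, with $\mathbb E\|e\|^2\le C$. Outside an event of probability $C/B$, the vector $e$ and the next $r+1$ noise vectors all have norm at most $\sqrt B$.

Suppose also that $\|z\|\ge B$. Then (9) gives $\psi_H(z)\ge c\|z\|$. A good estimate has $\hat H=H$ and $\hat O_v=O_v+o(1)$ for $|v|\le r+1$. By Proposition 2(2), at the last step $t$ of the read-out,
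$$\|m^t\|\ge c\|z\|,\qquad \|R_H^t\|\le C\|z\|.$$
Apply (4) and (5) with $u=t$. For large $\gamma$,
$$\log W_t\ge\tfrac12\|m^t\|^2-\sqrt B\,\|m^t\|-C\log(2+\|z\|)\ge cB^2>b.\qquad∎$$

## Appendix E. Proof of Lemma 4

Waiting for the next cycle costs at most $w=o(\log\log\gamma)$ steps. We therefore start at a post-change cycle, with an arbitrary history.

The entries of $M_a$ are polynomials in $\theta$. For a good estimate and $|v|\le s+d$,
$$\|\hat M_v-M_v\|\le C^sq^{-1/3}=q^{-1/3+o(1)}.\tag{13}$$
This is smaller than every fixed negative power of $s$.

If $\rho<1$, it follows that $\hat\rho<1$. If $\rho>1$, then (3) gives $\hat\rho_\Gamma=\rho_\Gamma+O(\log s/s)$ for components with $\rho_\Gamma>1$, and $\hat\rho_\Gamma\le1+o(1)$ for the others. In that case $\hat\rho>1$ and $\hat D=D$.

### E.1 The Case $\rho>1$

Consider the next
$$N_0=\Big\lceil\frac{(1+\epsilon/2)\log B}{w\log\rho}\Big\rceil+2=O(q^{1/5})$$
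cycles. Since $\log B\sim\frac12\log\log\gamma$, we have $(N_0+1)w\le N$ for large $\gamma$. By Lemmas 1 and 3, Gaussian tail bounds and $s^2\ge\log q$, the following hold throughout these cycles with probability $1-o(1)$:

- every estimate is good;
- every noise vector has norm at most $s^2$;
- an alarm has been raised by the end of any read-out.

It suffices to show that a read-out occurs with probability $1-o(1)$. Until one occurs, every cycle amplifies. Work on $D$ and put $\kappa=s^{d+2}$. Call a state $z$ *charged* if
$$\chi(z)\ge\kappa^2\quad\text{and}\quad\|z\|\le\kappa^7\chi(z).$$

**One block.** A block with word $v$ takes $z$ to $z'=M_vz+e$. By (3), Proposition 2(1) and the noise bound,
$$\|M_vz\|\le\kappa\rho^s\psi(z),\qquad \max\{\|e\|,\chi(e)\}\le\kappa\rho^s.\tag{14}$$
If $\|z\|\le\kappa^7\chi(z)$, then (13) and Proposition 2(3) show that the chosen word satisfies
$$\chi(M_vz)\ge c\rho^s\psi(z).\tag{15}$$
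If $z$ is charged, then $\psi(z)\ge c\kappa^2$. By (14) and (15),
$$\chi(z')\ge c\rho^s\psi(z)\ge c\rho^s\chi(z),\qquad \|z'\|\le2\kappa\rho^s\psi(z)\le\kappa^2\chi(z').$$
Thus $z'$ is charged, and $\chi$ has been multiplied by at least $c\rho^s$.

**The first block.** By stability and (9), at the end of every passive phase
$$\|z\|\le C\chi(z)+Cs^2.\tag{16}$$
At the end of the first one, $z$ is Gaussian with covariance at least $c\,\mathrm{Id}$. Since $M^d\ne0$, we have $\chi(z)\ge1/s$ with probability $1-O(1/s)$. Then (16) gives $\|z\|\le\kappa^2\chi(z)$. If $\chi(z)\ge\kappa^2$, the state is already charged.

Otherwise, (14) and (16) give $\|z'\|\le C\kappa^3\rho^s$, while (15) gives $\|M^dM_v\|\ge c\rho^s\kappa^{-2}$. Because the initial state acts like noise, the matrix taking the noise of this block to $M^dz'$ also has norm at least $c\rho^s\kappa^{-2}$.

The word is fixed at the start of the block. So, given the past, some unit projection of $M^dz'$ is Gaussian with standard deviation at least $c\rho^s\kappa^{-2}$. Outside a further event of probability $O(1/\kappa)$, we get $\chi(z')\ge\rho^s\kappa^{-3}$. Then $z'$ is charged.

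**Successive cycles.** The first cycle thus ends with $\chi\ge(c\rho^s)^{q-1}$. By (9), the next passive phase leaves a value of at least
$$\lambda_0^q\chi-Cs^2\ge\tfrac12\lambda_0^q\chi\ge\kappa^2.$$
By (16), the state is again charged. Inductively, each later cycle multiplies $\chi$ by at least $\frac12\lambda_0^q(c\rho^s)^q=\rho^{(1-o(1))w}$.

If no earlier read-out has occurred, then at the end of the passive phase of cycle $N_0$,
$$\|Z_H\|\ge c\chi(Z_D)\ge\rho^{(1-o(1))w(N_0-1)}>B.$$
This triggers a read-out. ∎

### E.2 The Case $\rho<1$

**Planning error.** Fix a good estimate, a state $\|z\|\le s$ and any $s$-step policy on $H$. Under either $\theta$ or $\hat\theta$, the fourth moments of the states are at most $C^s$. The KL divergence between the two path laws is at most $C^sq^{-2/3}$. By Pinsker's inequality and Cauchy–Schwarz, the two expectations of $Q_{1,s}$ differ by at most $C^sq^{-1/6}$.

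Replacing $\Delta$ by $\hat\theta-\theta^0$ in $Q_{1,s}$ changes its expectation by at most $C^sq^{-1/3}$. Both errors are $o(1)$. Hence a steering block started at $z$ has true expected information at least
$$V_s(z)-o(1)\ge sI_\theta-C(1+\|z\|^2).\tag{17}$$

**Removing the initial state.** Consider the end of the first passive phase. By Lemmas 1 and 3, with probability $1-o(1)$ either an alarm follows within $r+1$ steps or $\|Z_H\|<B$. Condition on a history with $\|Z_H\|<B$. By (6), after $O(\log B)=o(\log\gamma)$ further steps we have $\mathbb E\|Z_H^t\|^4\le C$ at all later times.

**Accumulating information.** From then on, consider whole cycles of total length $n\sim(1+\epsilon/2)\log\gamma/I_\theta$. Outside their passive phases, they contain $n/(s+1)$ blocks of length $s$.

Call a block *regular* if its cycle has a good estimate and no read-out, and if it starts with $\|Z_H\|\le s$. This is determined at the start of the block. By Lemma 1 and the moment bound, each block is regular with probability $1-o(1)$, uniformly.

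Information is nonnegative, so (17) shows that the conditional means of the block informations sum to at least $nI_\theta-o_P(n)$. Each block information has second moment at most $Cs^2$. The martingale deviations therefore have total variance $O(ns)=o(n^2)$. Thus $Q\ge nI_\theta-o_P(n)$ over these cycles.

The noise term in (4) is $O_P(\sqrt n)$, and the penalty in (5) is $O_P(\log n)$. At the end of these cycles, $\log W\ge(1+\epsilon/2-o_P(1))\log\gamma$. This exceeds $b$ with probability $1-o(1)$. ∎

## Appendix F. Proof of Lemma 5 and Theorem 3

### F.1 Proof of Lemma 5

We adapt the stopping argument of Hoffmann-Jørgensen (1974). Start first from state zero. The *input* at time $t$ has entries $\xi_{a_t,k}$ at clamped nodes and $\mu_k+\varepsilon_k^t$ elsewhere. For fixed actions, the signal sequence $(m^1,\ldots,m^n)$ is linear in the inputs.

For $0\le u\le t\le n$, retain the inputs at times $u+1,\ldots,t$ and set all others to zero. Keep the actual actions up to time $t$. Let $\Phi_{u,t}$ be the largest norm of the resulting signal sequence, over all choices of the remaining actions. By linearity, for $u\le u'\le t$,
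$$\Phi_{0,n}^2=2Q_{1,n},\qquad \Phi_{u,t}\le\Phi_{u,u'}+\Phi_{u',t},\qquad \Phi_{t-1,t}\le\Phi_{0,t}+\Phi_{0,t-1}.\tag{18}$$

Suppose that $\lambda>0$ is such that
$$\mathbb P\big(\max_t\Phi_{0,t}>\lambda\big)\le1/8\quad\text{for every policy}.\tag{19}$$
We show that $V_n\le C\lambda^2$.

For a stopping time $\sigma$, a policy started at time zero can imitate the actions taken after $\sigma$. A longer remaining horizon only increases $\Phi$. Hence $\mathbb P(\max_t\Phi_{\sigma,t}>\lambda\mid\mathcal F_\sigma)\le1/8$.

Put $\sigma_0=0$, and let $\sigma_i$ be the first $t$ with $\Phi_{\sigma_{i-1},t}>\lambda$. The number $J$ of these crossings satisfies $\mathbb P(J\ge i)\le8^{-i}$. With $\Omega=\max_t\Phi_{t-1,t}$, (18) gives
$$\Phi_{0,n}\le(J+1)(\lambda+\Omega).\tag{20}$$

The quantity $\Phi_{t-1,t}$ depends only on $t$, $a_t$ and $\varepsilon^t$. So $\Omega\le\sum_a\Omega_a$, where $\Omega_a$ is its value under the constant policy $a$. Each $\Omega_a$ has the form $|x+G|$, for a seminorm $|\cdot|$, a fixed vector $x$ and a centered Gaussian vector $G$.

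By (18) and (19), $\mathbb P(\Omega_a\le2\lambda)\ge7/8$. By symmetry, both $|x+G|$ and $|x-G|$ are at most $2\lambda$ with probability at least $3/4$. Therefore $|x|\le2\lambda$ and $\mathbb P(|G|\le2\lambda)\ge3/4$. Fernique's inequality (1970) states that the last condition implies $\mathbb E|G|^4\le C\lambda^4$, with a universal constant. Cauchy–Schwarz in (20) now gives $V_n\le C\lambda^2$.

Thus (19) fails for $\lambda=c_1\sqrt{V_n}$ with $c_1$ small. Take a policy that crosses $\lambda$ with probability above $1/8$. At the first crossing, commit to the maximizing continuation $v$. Conditionally, the full signal sequence is Gaussian with mean $y+y_v$. Here $\|y\|>\lambda$, and $y_v$ is the mean signal sequence of $v$ from state zero, shifted in time.

A Gaussian vector has norm at least that of its mean with probability at least $1/2$. If $\|y_v\|\le\lambda/2$ for all $|v|\le n$, our policy therefore reaches signal norm $\lambda/2$ with probability at least $1/16$. Otherwise, playing a word with $\|y_v\|>\lambda/2$ from the start does so with probability at least $1/2$.

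Finally, imitate this policy from a state with $\|Z_H\|\le\delta_0$. The signal norm changes by at most $\beta_n\delta_0$. By (7), this is at most $\lambda/4$ when $\delta_0$ is small. ∎

### F.2 Proof of Theorem 3

The bounds on $n_\gamma$ follow from Proposition 1.

Fix an integer $k\ge1$. A *round* consists of $kn$ passive steps followed by $n$ further steps. These use the policy of Lemma 5 if $\|Z_H\|\le\delta_0$ after the passive part, and are passive otherwise.

Suppose that a round starts with $\|Z_H\|\le e^{\sqrt n}$. After the passive part, $Z_H$ is Gaussian with bounded mean and with covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$. So the round collects information at least $cV_n$ with conditional probability at least $c$. By (3), (6) and Markov's inequality, it ends with $\|Z_H\|\le e^{\sqrt n}$ with probability $1-o(1)$.

**Lower bound.** Use $j$ rounds with $k=1$. This gives $V_{2jn}\ge cjV_n$ for each fixed $j$ and all large $n$, with $c$ independent of $j$. For $n=\lfloor(n_\gamma-1)/(2j)\rfloor$, we get $V_n\le C\log\gamma/j$. Take $x=\frac12\log\gamma$ in (11) and (12), and fix $j$ large. Then $\mathcal J^*(\gamma)\ge n/2\ge cn_\gamma$.

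**Upper bound.** Take $n=n_\gamma$ and $k\ge1/\delta_1$. Repeat rounds and stop at $T_b$. If $\|Z_H\|\ge B$ after a passive part, play the read-out computed from $\theta$. Lemma 2 shows that this method belongs to $\mathcal C_\gamma$.

Start from any post-change history and wait for a new round. By Lemma 3, with probability $1-o(1)$ either an alarm follows its passive part or $\|Z_H\|<B$ at that point. Since $B$ is polynomially bounded in $n$, in the second case the next round starts with $\|Z_H\|\le e^{\sqrt n}$ with probability $1-o(1)$.

We have $V_n\ge\log\gamma\sim b$. A large fixed number of further rounds therefore collects information $Q\ge4b$ with probability at least $3/4$. By (4), $\exp(-\Lambda/2+Q/4)$ is an exponential supermartingale. Hence $\Lambda\ge Q/2-b/2$, except with probability at most $e^{-b/4}$. The penalty in (5) over these rounds is $O_P(\sqrt n)=o_P(b)$.

So, from every history, an alarm occurs within $Cn_\gamma$ steps with probability at least $1/2$. This gives $\mathcal J^*(\gamma)\le Cn_\gamma$. ∎

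## Appendix G. Proof of Theorem 4

The following problem is undecidable (Paz, 1971; see Blondel and Tsitsiklis, 2000). The input consists of rational row-stochastic $n\times n$ matrices $P_1,\ldots,P_m$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^n$ and a rational $\lambda\in(0,1)$. The question is whether some product $P$ of these matrices, possibly empty, satisfies $\pi^\top Pf>\lambda$.

Following Blondel and Tsitsiklis, put $P_{m+1}=f\pi^\top/\lambda$. If the answer is yes, then $PP_{m+1}$ has an eigenvalue above one. If it is no, every product of $P_1,\ldots,P_{m+1}$ has $\infty$-norm at most $1/\lambda$. This is because each stretch between two occurrences of $P_{m+1}$ contributes a scalar $\pi^\top Pf/\lambda\le1$.

**The model.** Let $\mathbf J$ be the all-ones $n\times n$ matrix. Take main nodes $x\in\mathbb R^n$ and gate nodes $g_{i,j,\pm}\in\mathbb R^n$, for $i\le m+1$ and $j\le N$. Number the gates first. The post-change equations are
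$$g^t_{i,j,\pm}=(P_i-\eta\mathbf J)x^{t-1}+\text{noise},$$
$$x^t=\eta\mathbf Jx^{t-1}+\frac1N\sum_{i,j}\big(g^t_{i,j,+}-g^t_{i,j,-}\big)+\text{noise}.$$
Choose a rational $\eta>0$ and an integer $N$ so that every row sum of every $P_i-\eta\mathbf J$ is nonzero, and
$$\eta n+(1/\lambda+\eta n)/N\le\lambda.$$
Before the change, the self-loop of $x_1$ has weight $\eta/2$ instead of $\eta$. The actions are the passive one, the single-node clamps, and, for each $i$, the action that clamps all of $g_{i,1,-},\ldots,g_{i,N,-}$. All clamp values are zero.

**The assumptions.** Under passive observation the gates cancel. Both passive matrices on $x$ therefore have $\infty$-norm at most $\eta n<1$, which gives Assumption 1.

At lag $l\ge1$, the total effects between main nodes are the positive entries of $(\eta\mathbf J)^l$. The effects of main nodes on gates are the entries of $(P_i-\eta\mathbf J)(\eta\mathbf J)^{l-1}$. These are the edge weights when $l=1$, and positive multiples of the row sums when $l\ge2$. Each gate has one child, and the only nonzero sink has one parent. The remaining effects are thus nonzero multiples of these effects or of $1$. This gives Assumption 2.

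**The radius.** The set $H$ contains every node. The next state depends on the present one only through $x$. So $\rho$ is the joint spectral radius of the induced matrices on $x$. The $i$th group clamp induces exactly $P_i$. Every other action induces a matrix of $\infty$-norm at most $\lambda$.

If the answer is yes, then $\rho>1$. If it is no, a product containing $k$ of the small matrices has norm at most $\lambda^k\lambda^{-(k+1)}=1/\lambda$, so $\rho\le1$. By Theorems 2 and 3, $\mathcal J^*(\gamma)=O(\log\log\gamma)$ exactly when the answer is yes. ∎
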